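\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\p}{\partial}
\newcommand{\ep}{\varepsilon}
\newcommand{\I}{\mathcal I}
\newcommand{\R}{\mathcal R}
\newcommand{\So}{\mathcal S}
\newcommand{\T}{\mathcal T}
\newcommand{\Pa}{\mathcal P}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\B}{\mathcal B}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}

\title{Optimal control of variable-exponent subdiffusion: a sharp H\"older condition for the state equation and high-order error estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a tracking problem with an integral control constraint for subdiffusion with a variable exponent $\alpha(t)$. For Lipschitz $\alpha$, Li, Liu and Qiu proved $O(\tau(1+|\ln\tau|)+h^2)$ accuracy for the state and adjoint equations taken separately. We analyze a Galerkin discretization of the coupled problem with $N$ time steps of sufficiently small maximal length $\tau$. Let $\alpha$ be H\"older continuous of order $\alpha(0)$ and let the data lie in $H^1(0,T;L^2)$. Then the control, the adjoint state and a postprocessed state have errors $O(\tau+h^2)$ in $L^\infty(L^2)$ on arbitrary time meshes, and $O(N^{-2}+h^2)$ in $L^2(L^2)$ on a graded mesh. For any smaller H\"older order the state equation may have no solution. If $m\ge2$, $\alpha\in C^{m+2}$ and the data lie in $H^m(0,T;L^2)$, then meshes built from coarser discrete solutions give $O(N^{-m-1}+h^2)$ in $L^2(L^2)$ and $O(N^{-m-1/2}+h^2)$ in $L^\infty(L^2)$, with no assumption on the active set. For these data classes, the $L^2$ orders $2$ and $m+1$ are the best that piecewise polynomials of fixed degree can attain.
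\end{abstract}

\section{Introduction}

\subsection{Model problem}
A subdiffusion model whose exponent changes with the time lag can describe the passage from one diffusive regime to another. Li, Liu and Qiu \cite{LLQ} posed the following control problem for such a model. Given a source $q$, a target $u_d$ and $\kappa>0$, minimize
\begin{equation}\label{cost}
J(u,c)=\frac12\|u-u_d\|^2_{L^2(0,T;L^2(\Omega))}+\frac\kappa2\|c\|^2_{L^2(0,T;L^2(\Omega))}
\end{equation}
over the controls in
\[
U_{ad}:=\Big\{c\in L^2(0,T;L^2(\Omega)):\int_\Omega c(x,t)\,dx\ge0\text{ for a.e. }t\Big\},
\]
subject to
\begin{equation}\label{state}
\p_tu-\p_t(k*\Delta u)=q+c\ \text{ in }\Omega\times(0,T],\qquad u|_{t=0}=0,\qquad u|_{\p\Omega}=0 .
\end{equation}
Here $*$ is convolution in time and
\[
k(t):=\frac{t^{\alpha(t)-1}}{\Gamma(\alpha(t))},\qquad \alpha:[0,T]\to(0,1),\qquad a:=\alpha(0).
\]
The domain $\Omega\subset\mathbb R^d$, $d\le3$, is bounded and Lipschitz, and its Dirichlet Laplacian is $H^2$-regular. Convex polytopes are examples.

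\subsection{Main contributions}
For a constant exponent, Gunzburger and Wang \cite{GW} obtained almost first-order accuracy in time for the control of \eqref{state}. Orders up to one are proved for a Caputo-type constraint in \cite{JLZ}. Without control, constant-exponent schemes of arbitrary order are available; see \cite{WLX} and its references. For a variable exponent the kernel need not be monotone or positive definite, and less is known. Zheng \cite{Zheng} introduced the convolution and perturbation methods for the uncontrolled Caputo-type equation. Under regularity assumptions on its solution, the order $2-\alpha(0)$ was then reached in \cite{QLLZ1}, and second order up to a logarithm in \cite{QLLZ2}.

For \eqref{cost}--\eqref{state}, the best estimate we know is \cite[Theorem 5.5]{LLQ}. It assumes that $\alpha$ is Lipschitz, $q\in H^1(L^2)$, $u_d\in H^1(L^2)\cap L^2(H^2\cap H_0^1)$, and that $q(0)$ and $u_d(T)$ have some spatial smoothness. With the control regarded as given, it bounds the nodal error of the state by $O(\tau(1+|\ln\tau|)+h^2)$. The ``first discretize, then optimize'' approach and the error of the control are left open in \cite[\S7]{LLQ}.

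We settle this question, weaken the hypotheses on the exponent and the data, and raise the order. The exponent will satisfy one of the conditions
\begin{align*}
&(\mathrm H_1)\qquad |\alpha(t)-\alpha(t')|\le Q_*|t-t'|^{a}\ \text{ on }[0,T],\\
&(\mathrm H_m)\qquad \alpha\in C^{m+2}[0,T]\qquad(m\ge2).
\end{align*}
Our scheme differs from that of \cite{LLQ}. It is a Galerkin method of degree $m-1$ in time for the integrated form of \eqref{state}, with $N$ steps of length at most $\tau\le\tau_0$, where $\tau_0$ does not depend on $h$. Let $\Err_p$, $2\le p\le\infty$, be the sum of the $L^p(L^2)$ errors of the control, the adjoint state, and the state recovered by one further forward solve. We prove the following.
\begin{itemize}
\item Under $(\mathrm H_1)$ and for $q,u_d\in H^1(L^2)$, we have $\Err_p=O(\tau^{1+1/p}+h^2)$ with no condition on step ratios. On a graded mesh the lowest-order scheme gives $\Err_2=O(N^{-2}+h^2)$ and $\Err_\infty=O(N^{-3/2}+h^2)$ (Theorem \ref{thm:low}).
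\item The state equation is well posed under $(\mathrm H_1)$. It can be unsolvable for an exponent that is H\"older continuous of every order below $a$ (Theorems \ref{thm:wp} and \ref{thm:ill}).
\item Under $(\mathrm H_m)$, $m\ge2$, and for $q,u_d\in H^m(L^2)$, an explicit sequence of meshes built from earlier discrete solutions gives
\[
\Err_p=O\big(N^{-m-\frac12-\frac1p}+h^2\big)
\]
(Theorem \ref{thm:high}). Nothing is assumed about the times at which the constraint becomes active. The data need no compatibility conditions and no spatial smoothness.
\item For data in $H^m(L^2)$, $m\ge1$, piecewise polynomials of fixed degree cannot exceed the order $m+\frac12+\frac1p$. This holds on all meshes if $p=2$, and on data-independent meshes if $p>2$ (Theorem \ref{thm:lower}).
\end{itemize}

Several tools are borrowed. The control is treated by the variational discretization of Hinze \cite{Hinze}. For $m=1$, the pairing of a piecewise constant state with a continuous piecewise linear adjoint is that of \cite{DHV} for the heat equation, and the further forward solve is the variable-exponent form of Mustapha's scheme \cite{Mus}. The function $g$ in \S\ref{S:aux} comes from \cite{Zheng}. Laplace transform methods for Volterra equations \cite{Pruss,LST} and superapproximation \cite{NS} are classical. The counterexample is in the spirit of the construction in \cite{CDS} for wave equations. Overlaying meshes along a telescoping sum is a standard device of nonlinear approximation \cite{DeV}.

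In \S\ref{S:pre} we reformulate the problem and estimate the kernel. A scalar auxiliary equation is studied in \S\ref{S:aux}, and the continuous problem in \S\ref{S:cont}. The state equation is discretized in \S\ref{S:num} and the control problem in \S\ref{S:opt}. The last section records the limits of the analysis.

\section{Reformulation of optimal control}\label{S:pre}

\subsection{Notations and preliminaries}
Let $A:=-\Delta$ on $\check H^2:=H^2(\Omega)\cap H_0^1(\Omega)$, with orthonormal eigenpairs $(\lambda_i,\phi_i)$ and $\phi_1>0$. We write $\|\cdot\|$, $\|\cdot\|_p$ and $|\cdot|_\mu$ for the norms of $L^2=L^2(\Omega)$, $L^p(L^2)=L^p(0,T;L^2)$ and $H^\mu(\mathbb R;L^2)$. The inner product of $L^2(L^2)$ is $\langle\cdot,\cdot\rangle$, and adjoints refer to it. The mean value of $v$ over $\Omega$ is $\bar v$. Functions of time vanish for $t<0$, and $\hat v$ is the Laplace transform. We set
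\[
\I v(t):=\int_0^tv,\qquad \beta_\mu(t):=\frac{t^{\mu-1}}{\Gamma(\mu)},\qquad \delta_\ep v(t):=v(t)-v(t-\ep),\qquad D_j:=\|q\|_{H^j(L^2)}+\|u_d\|_{H^j(L^2)}.
\]
Condition $(\mathrm H_1)$ is in force everywhere except in Theorem \ref{thm:ill}. The generic constant $Q$ may depend on $\alpha,T,\Omega,\kappa,m$. It does not depend on the data, on $\lambda$, $h$, $p$, or on the time mesh.

We use three standard facts. First, multiplication by a fixed function in $C_c^\infty(\mathbb R)$ is bounded on each $H^\mu(\mathbb R;L^2)$. Second, the Mittag-Leffler function $E_{a,1}(-\lambda t^a)$, $\lambda>0$, is completely monotone in $t$ and bounded by $Q(1+\lambda t^a)^{-1}$ \cite{Jin}. Third, if $v\in H^1(L^2)$ vanishes at $0$ or at $T$, then $\|v\|_\infty^2\le2\|v\|_2\|\p_tv\|_2$, so that
\begin{equation}\label{agmon}
\|v\|_p\le 2\|v\|_2^{\frac12+\frac1p}\|\p_tv\|_2^{\frac12-\frac1p},\qquad 2\le p\le\infty .
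\end{equation}

\subsection{First-order optimality condition}
Put $\Phi(v):=\max\{0,\bar v\}-v$. This is the projection of $-v$ onto the half-space $\{w\in L^2:\bar w\ge0\}$, so $\Phi$ is $1$-Lipschitz on $L^2$. The following standard lemma serves for both the continuous and the discrete problems.

\begin{lemma}\label{lem:opt}
Let $q,u_d\in L^2(L^2)$ and let $G$ be a bounded linear operator on $L^2(L^2)$. Then $c\mapsto J(G(q+c),c)$ has a unique minimizer in $U_{ad}$. It satisfies $\kappa\|c\|_2^2\le\|Gq-u_d\|_2^2$ and is characterized by
\begin{equation}\label{kkt}
u=G(q+c),\qquad z=G^*(u-u_d),\qquad \kappa c(t)=\Phi(z(t)).
\end{equation}
If $(u_i,z_i,c_i)$ are these optimal triples for two operators $G_1,G_2$, and
\begin{equation}\label{res}
\varrho:=G_2^*(G_2-G_1)(q+c_1)+(G_2^*-G_1^*)(u_1-u_d),
\end{equation}
then $\kappa\|c_2-c_1\|_2\le\|\varrho\|_2$ and $\|z_2-z_1\|_2\le(1+\|G_2\|^2/\kappa)\|\varrho\|_2$.
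\end{lemma}

\begin{proof}
The functional is continuous and strongly convex, and $U_{ad}$ is a closed convex cone. Comparison with the control $0$ gives the bound on $c$. The minimizer is characterized by $\langle\kappa c+z,v-c\rangle\ge0$ for all $v\in U_{ad}$, which is the projection formula in \eqref{kkt}. We have $z_2-z_1=\varrho+G_2^*G_2(c_2-c_1)$. Adding the two variational inequalities gives
\[
\kappa\|c_2-c_1\|_2^2\le-\langle z_2-z_1,c_2-c_1\rangle\le-\langle\varrho,c_2-c_1\rangle ,
\]
and both estimates follow.
\end{proof}

\subsection{Equivalent reformulation}
For $u\in H^1(L^2)\cap L^2(\check H^2)$ the function $k*u$ is continuous and vanishes at $0$. Hence \eqref{state} with right-hand side $f$ is equivalent to
\begin{equation}\label{volt}
u+k*Au=\I f .
\end{equation}
Write $k=\beta_ab$, so that
\begin{equation}\label{lnb}
\ln b(t)=(\alpha(t)-a)\ln t+\ln\Gamma(a)-\ln\Gamma(\alpha(t)).
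\end{equation}
We extend $k$ by setting $b(t):=b(T)$ for $t>T$. This does not affect \eqref{volt} on $[0,T]$.

\begin{lemma}\label{lem:ker}
There is $\sigma\ge1$ such that
\begin{equation}\label{sector}
Q^{-1}|s|^{-a}\le\re\hat k(s)\le|\hat k(s)|\le Q|s|^{-a},\qquad \re s\ge\sigma .
\end{equation}
Moreover, for all $\varsigma,\Lambda>0$,
\begin{equation}\label{block}
\int_{\re s=\varsigma,\ \Lambda\le|s|\le2\Lambda}|s|^{2a}\,|\p_s\hat k(s)|^2\,|ds|\le Q/\varsigma .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{lnb}, $(\mathrm H_1)$ and $1+|\ln t|\le Qt^{-a/2}$ on $(0,T]$, the function $b$ is bounded and
\begin{equation}\label{bhold}
|b(t)-1|\le Qt^{a/2},\qquad |b(t+\ep)-b(t)|\le Q\ep^at^{-a/2}\quad(0<\ep\le t).
\end{equation}
Thus $k_*:=k-\beta_a$ satisfies $|k_*(t)|\le Qt^{3a/2-1}$, and $|k_*(t+\ep)-k_*(t)|\le Q\ep^at^{a/2-1}$ for $\ep\le t$. Using the first bound for $t<2\ep$ and the second for $t\ge2\ep$, we obtain
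\[
|\delta_\ep k_*(t)|\le Q\ep^a\big(\beta_{a/2}(t)+\beta_{a/2}(t-\ep)\big).
\]
Consequently $|1-e^{-s\ep}|\,|\hat k_*(s)|\le Q\ep^a(\re s)^{-a/2}$. Since $|1-e^{-w}|\ge|w|/4$ for $|w|\le1$, the choice $\ep=1/|s|$ gives
\[
|\hat k(s)-s^{-a}|\le Q(\re s)^{-a/2}|s|^{-a}.
\]
As $\re s^{-a}\ge\cos(\pi a/2)|s|^{-a}$, this proves \eqref{sector} for large $\sigma$.

By \eqref{bhold}, and because $b$ is constant beyond $T$, the function $tk(t)=t^ab(t)/\Gamma(a)$ satisfies $|\delta_\ep(tk)|\le Q\ep^a$ on $\mathbb R$ for all $\ep>0$. Plancherel's theorem gives
\[
\int_{\re s=\varsigma}|1-e^{-s\ep}|^2|\p_s\hat k|^2\,|ds|\le Q\ep^{2a}/\varsigma .
\]
Taking $\ep=1/(2\Lambda)$ yields \eqref{block}.
\end{proof}

\section{Analysis of auxiliary equation}\label{S:aux}
For $\lambda>0$ and $f\in L^2(0,T)$, the Volterra equation
\begin{equation}\label{aux}
v+\lambda k*v=f
\end{equation}
has a unique solution in $L^2(0,T)$, because $k$ is integrable. Let $y_\lambda$ be the solution for $f\equiv1$. We need estimates that are uniform in $\lambda$.

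\begin{theorem}\label{thm:aux}
The solution of \eqref{aux} satisfies
\begin{equation}\label{auxstab}
\|v\|_{L^2(0,T)}+\lambda\|\I v\|_{L^2(0,T)}\le Q\|f\|_{L^2(0,T)}.
\end{equation}
For $0<\ep\le r\le T$,
\begin{equation}\label{rough}
(1+\lambda\ep^a)\int_0^\ep|y_\lambda|^2dt\le Q\ep,\qquad (1+\lambda\ep^a)\int_0^rt^2|\delta_\ep y_\lambda|^2dt\le Q\ep^2r .
\end{equation}
If $(\mathrm H_m)$ holds with $m\ge2$, then $y_\lambda\in C^{m+1}(0,T]$ and
\begin{equation}\label{smooth}
|y_\lambda^{(j)}(t)|\le Qt^{-j}(1+\lambda t^a)^{-1},\qquad 0\le j\le m+1 .
\end{equation}
\end{theorem}

\begin{proof}
Put $x:=\lambda|s|^{-a}$. By \eqref{sector},
\begin{equation}\label{symb}
|1+\lambda\hat k(s)|\ge Q^{-1}(1+x),\qquad\re s\ge\sigma .
\end{equation}
By the Paley--Wiener theorem, $\hat v=\hat f/(1+\lambda\hat k)$ represents the solution for any extension of $f$ with $e^{-\sigma t}f\in L^2(0,\infty)$. Plancherel's theorem on $\re s=\sigma$ gives \eqref{auxstab}.

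To prove \eqref{rough}, note that the transform of $\delta_\ep y_\lambda$ is $F:=\psi/(1+\lambda\hat k)$, where $\psi(s):=\int_0^\ep e^{-st}dt$. We have
\[
|\psi|+\ep^{-1}|\p_s\psi|\le Q\ep(1+\ep|s|)^{-1},\qquad 1+\lambda\ep^a\le(1+x)(1+\ep|s|)^a .
\]
Together with \eqref{symb}, these give
\begin{align*}
(1+\lambda\ep^a)|F|^2&\le Q\ep^2(1+\ep|s|)^{a-2},\\
(1+\lambda\ep^a)|\p_sF|^2&\le Q\ep^4(1+\ep|s|)^{a-2}+Q\ep^2\frac{x^2}{(1+x)^3}\,|s|^{2a}|\p_s\hat k|^2 .
\end{align*}
Integrate over the line $\re s=\varsigma:=\sigma T/r$. Since $a<1$, the integral of $(1+\ep|s|)^{a-2}$ is at most $Q/\ep$. For the last term, apply \eqref{block} with $\Lambda=2^i$, $i\in\mathbb Z$. The sum of $x^2(1+x)^{-3}$ over $x=\lambda2^{-ia}$ is bounded uniformly in $\lambda$, so this term contributes at most $Q\ep^2r$. Now \eqref{rough} follows from Plancherel's theorem, since $e^{-\varsigma t}\ge e^{-\sigma T}$ on $(0,r)$ and $\delta_\ep y_\lambda=y_\lambda$ on $(0,\ep)$.

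Assume $(\mathrm H_m)$ with $m\ge2$. Following \cite{Zheng}, let
\[
g(t):=(\beta_{1-a}*k)(t)=\int_0^1b(tr)\,\beta_{1-a}(1-r)\beta_a(r)\,dr .
\]
For $1\le j\le m+2$, the $j$th derivative of \eqref{lnb} is bounded by $Qt^{1/2-j}$. The same bound follows for $b^{(j)}$ and then for $g^{(j)}$. Also $g(0)=1$, so differentiating $\beta_a*g=\I k$ gives $k=\beta_a+\beta_a*g'$. Let $y^0:=E_{a,1}(-\lambda t^a)$ and $\rho:=-(y^0)'$. They satisfy $y^0+\lambda\beta_a*y^0=1$ and $\rho+\lambda\beta_a*\rho=\lambda\beta_a$. Hence $y_\lambda=y^0-\rho*g'*y_\lambda$, that is,
\begin{equation}\label{neumann}
y_\lambda=y^0+\sum_{n\ge1}(-1)^n(\rho*g')^{*n}*y^0 .
\end{equation}

Define $\theta v:=(tv)'$ and $[v]:=\sum_{j=0}^{m+1}|\theta^jv|/j!$. Pointwise, $[v]$ is equivalent to $\sum_{j=0}^{m+1}|t^jv^{(j)}|$. Suppose that $v,w\in C^{m+1}(0,T]$ and that $[v]$ and $[w]$ are $O(t^{\mu-1})$ for some $\mu>0$. Differentiating $(v*w)(t)=t\int_0^1v(t-tr)w(tr)\,dr$ gives $\theta(v*w)=\theta v*w+v*\theta w$. Leibniz's rule then yields
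\begin{equation}\label{alg}
[v*w]\le[v]*[w].
\end{equation}
By Bernstein's representation, a completely monotone $v$ satisfies $[v](t)\le Qv(t/2)$. This applies to $y^0$ and to $\rho\le\lambda\beta_a$. Since $\rho$ decreases and has integral $1$, we also have $\rho(t)\le1/t$. Splitting the next integral at $t/2$ gives
\[
[\rho*g'](t)\le Q\int_0^t\rho(r/2)(t-r)^{-1/2}dr\le Q_1\beta_{1/2}(t),
\]
with $Q_1$ independent of $\lambda$. By \eqref{alg}, $[(\rho*g')^{*n}]\le Q_1^n\beta_{n/2}$, and these bounds sum to at most $Qt^{-1/2}$. So \eqref{neumann} may be differentiated termwise, and
\[
[y_\lambda]\le Q(1+\lambda t^a)^{-1}+Q\,t^{-1/2}*\min\{1,\lambda^{-1}t^{-a}\}\le Q(1+\lambda t^a)^{-1}.\qedhere
\]
\end{proof}

\section{Analysis of optimal control}\label{S:cont}

\subsection{Well-posedness}
Let $\R$ be the operator that solves \eqref{aux} with $\lambda=\lambda_i$ in the $i$th Fourier coefficient, and put $\So:=\I\R=\R\I$.

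\begin{theorem}\label{thm:wp}
Assume $(\mathrm H_1)$. For $f\in L^2(L^2)$, the function $\So f$ is the unique solution of \eqref{volt}. Both $\So$ and $\So^*$ are bounded from $L^2(L^2)$ to $H^1(L^2)\cap L^2(\check H^2)$. For $q,u_d\in L^2(L^2)$, problem \eqref{cost}--\eqref{state} has a unique solution. It is given by \eqref{kkt} with $G=\So$, and
\begin{equation}\label{reg}
\|u\|_{H^1(L^2)}+\|z\|_{H^1(L^2)}+\|c\|_{H^1(L^2)}\le QD_0 .
\end{equation}
\end{theorem}

\begin{proof}
Summing the squares of \eqref{auxstab} over the eigenvalues proves the claims on $\So$. The adjoint $\So^*$ is obtained by conjugating $\So$ with the reflection $t\mapsto T-t$, so it has the same bounds. Lemma \ref{lem:opt} gives the optimal triple and the bounds on $u$ and $z$. The bound on $c$ follows from $\kappa c=\Phi(z)$ by taking difference quotients.
\end{proof}

\subsection{Sharpness of the H\"older condition}

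\begin{theorem}\label{thm:ill}
For every $a\in(0,1)$ there is an exponent $\alpha:[0,T]\to(0,1)$ with
\[
\alpha(0)=a,\qquad \alpha\in C^\infty(0,T]\cap C^{0,\nu}[0,T]\quad\text{for all }0<\nu<a,
\]
and there is $f\in H^1(\check H^2)$ with $f(0)=0$, such that no $u\in L^2(L^2)$ satisfies \eqref{volt} in all Fourier coefficients.
\end{theorem}

\begin{proof}
Write $\mathcal Lv(s):=\int_0^Te^{-st}v(t)\,dt$. Starting from $k_0=\beta_a$, we construct kernels $k_j=k_{j-1}+w_j$, where the $w_j\in C_c^\infty(0,T)$ have disjoint supports tending to $0$. Constants $Q_j$ may depend on the steps before the $j$th. Integration by parts gives $|\mathcal Lk_{j-1}(s)|\le Q_j|s|^{-a}$ for $\re s\ge1$.

Fix a real $\psi\in C_c^\infty(1,2)$ with integral $1$. For a large eigenvalue $\mu$ of $A$ and $\zeta\in\mathbb C$, set
\[
\xi:=\mu^{1/a},\quad \ell:=(\ln\xi)^{-2},\quad s:=\ell^{-1}+i\xi,\quad w(t):=2\re(\zeta e^{i\xi t})\,e^{t/\ell}\,\ell^{-1}\psi(t/\ell).
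\]
Then $\mathcal Lw(s)=\zeta+\zeta^\dagger\int e^{-2i\xi\ell r}\psi(r)\,dr$, where $\zeta^\dagger$ is the complex conjugate. The last integral tends to $0$ as $\mu\to\infty$. For large $\mu$ we can therefore choose $\zeta$ so that
\begin{equation}\label{zero}
1+\mu\,\mathcal L(k_{j-1}+w)(s)=0,\qquad|\zeta|\le Q_j\xi^{-a}.
\end{equation}
For this choice, $|w/\beta_a|+\xi^{-1}|(w/\beta_a)'|\le Q_j(\xi\ell)^{-a}$.

We next realize $w$ by a change of the exponent. On $(\ell,2\ell)$ define $\gamma(t)$ by
\[
\gamma\ln t+\ln\Gamma(a)-\ln\Gamma(a+\gamma)=\ln(1+w/\beta_a).
\]
For small $t$ and $|\gamma|\le\gamma_*:=\frac12\min\{a,1-a\}$, the derivative of the left side in $\gamma$ is at most $-1$. For large $\mu$ the implicit function theorem thus gives a smooth $\gamma$ with the same support as $w$, and $|\gamma|+\xi^{-1}|\gamma'|\le Q_j(\xi\ell)^{-a}$. Hence
\[
\|\gamma\|_{C^{0,\nu}}\le Q_j\xi^{\nu-a}(\ln\xi)^{2a},\qquad\|w\|_{L^1}\le Q_j\xi^{-a}.
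\]
For fixed $\nu<a$, both bounds tend to $0$ as $\mu\to\infty$.

Choose $\mu=\mu_j\ge2^j$, larger than the earlier eigenvalues, so that $(\ell,2\ell)$ lies to the left of the earlier supports and $\|\gamma\|_{C^{0,\nu}}\le2^{-j}\gamma_*$ for $\nu=a(1-2^{-j})$. Denote the resulting objects by $w_j,\gamma_j,\xi_j,s_j$. The entire function $1+\mu_j\mathcal Lk_j$ vanishes at $s_j$ and is not identically zero. By Rouch\'e's theorem there is $\ep_j>0$ such that a zero persists within distance $1$ of $s_j$ when $k_j$ is changed by at most $\ep_j$ in $L^1$. At every later step $i>j$ we also require $\|w_i\|_{L^1}\le2^{-i}\ep_j$.

The exponent $\alpha:=a+\sum_j\gamma_j$ has the stated regularity, and its kernel is $k=\beta_a+\sum_jw_j$. There are points $s_j'$ with $|s_j'-s_j|\le1$ and $1+\mu_j\mathcal Lk(s_j')=0$. The function $v_j:=e^{s_j't}$ satisfies
\[
v_j+\mu_jk*v_j=f_j:=-\mu_j\int_t^Te^{s_j'(t-r)}k(r)\,dr,\qquad|f_j|\le\mu_j\|k\|_{L^1(0,T)}.
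\]
Let $\varphi_j$ be a normalized eigenfunction for $\mu_j$, and put $f:=\sum_j2^{-j}\mu_j^{-2}(\I f_j)\varphi_j\in H^1(\check H^2)$. The $\varphi_j$-coefficient of a solution of \eqref{volt} must be
\[
2^{-j}\mu_j^{-2}\,\I^2v_j=2^{-j}\mu_j^{-2}\,(e^{s_j't}-1-s_j't)/(s_j')^2 .
\]
Its $L^2(0,T)$ norm tends to infinity, because $\re s_j'\ge(\ln\xi_j)^2-1$, while $2^j$, $\mu_j$ and $|s_j'|$ are $O(\xi_j)$. So the real or the imaginary part of $f$ has the required property.
\end{proof}

\section{Numerical approximation}\label{S:num}

\subsection{Space-discrete scheme}
Let $X_h\subset H_0^1(\Omega)$ be a finite element space, with $L^2$ projection $P_h$ and discrete operator $A_h$ defined by $(A_hv,w)=(\nabla v,\nabla w)$ on $X_h$. As in \cite{LLQ}, we assume second-order accuracy of the Ritz projection, that is,
\begin{equation}\label{ritz}
\|(A^{-1}-A_h^{-1}P_h)v\|\le Qh^2\|v\|,\qquad v\in L^2.
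\end{equation}
This holds for linear elements on quasi-uniform triangulations of a convex polytope. Define $\R_h$ like $\R$, using the eigenpairs of $A_h$ and the source $P_hf$, and put $\So_h:=\I\R_h=\R_h\I$. Let $(u_h,z_h,c_h)$ be the optimal triple for $G=\So_h$. By \eqref{auxstab}, $\So_h$ and $\So_h^*$ map $L^2(L^2)$ to $H^1(L^2)$ with bounds independent of $h$. In particular, \eqref{reg} holds for $(u_h,z_h,c_h)$.

\begin{lemma}\label{lem:space}
For $(p,j)=(2,0)$ and $(p,j)=(\infty,1)$,
\[
\|(\So-\So_h)f\|_p\le Qh^2\|f\|_{H^j(L^2)},\qquad\|u-u_h\|_p+\|z-z_h\|_p+\|c-c_h\|_p\le Qh^2D_j .
\]
\end{lemma}

\begin{proof}
Let $\re s=\sigma$ and $\zeta:=1/\hat k(s)$. Then $\re\zeta>0$ and $|\zeta|\le Q|s|^a$. The Laplace symbol of $\So-\So_h$ is $\zeta/s$ times
\[
(\zeta+A)^{-1}-(\zeta+A_h)^{-1}P_h=(1+\zeta A_h^{-1}P_h)^{-1}(A^{-1}-A_h^{-1}P_h)(1+\zeta A^{-1})^{-1}.
\]
The outer factors have norm at most $1$, so the symbol is bounded by $Qh^2|s|^{a-1}$. This proves the first estimate for $p=2$. For $p=\infty$, extend $f$ by $f(T)$. Then $\|\hat f(s)\|\le Q|s|^{-1}\|f\|_{H^1(L^2)}$, and we apply the inversion formula, noting that $|s|^{a-2}$ is integrable on the line. By reflection the same estimates hold for $\So^*-\So_h^*$.

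Lemma \ref{lem:opt} now gives $\|c-c_h\|_2\le Qh^2D_0$. The second estimate follows from \eqref{reg}, the identities
\[
u-u_h=(\So-\So_h)(q+c)+\So_h(c-c_h),\qquad z-z_h=(\So^*-\So_h^*)(u-u_d)+\So_h^*(u-u_h),
\]
and the Lipschitz continuity of $\Phi$.
\end{proof}

\subsection{Fully discrete scheme}
A mesh $\T$ is a finite subset of $[0,T]$ containing $0$ and $T$. Its intervals are denoted by $K$, their number by $N$ and their largest length by $\tau$. Fix $m\ge1$. Let $V_\T$ consist of the $X_h$-valued functions that are polynomials of degree at most $m-1$ on each $K$, and let $\Pi$ be the $L^2$ projection onto $V_\T$. Define $\R_\T f\in V_\T$ by
\begin{equation}\label{gal}
\B(\R_\T f,\chi)=\langle f,\chi\rangle\quad\forall\chi\in V_\T,\qquad \B(v,w):=\langle v,w\rangle+\langle k*A_hv,w\rangle .
\end{equation}
The system is block triangular and is solved step by step. For $m=1$ each step is one elliptic solve. Both $\R_\T\I f$ and the continuous function $\I\R_\T f$ approximate $\So f$.

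For $v\in L^2(0,T;X_h)$, extended by zero, and $f\in L^2(L^2)$, put
\[
\en v^2:=\|v\|_2^2+|A_h^{1/2}v|_{-a/2}^2,\qquad \E(f):=\inf_{\chi\in V_\T}\en{\R_hf-\chi},\qquad \E^*(f):=\inf_{\chi\in V_\T}\en{\R_h^*f-\chi}.
\]
Both $\E$ and $\E^*$ are seminorms, and they do not increase when $\T$ is refined. Time reflection preserves $\en\cdot$ and interchanges the arguments of $\B$. Hence every estimate below has a reflected version for $\R_h^*,\R_\T^*,\I^*,\E^*$.

\begin{theorem}\label{thm:cea}
There is $\tau_0>0$, depending only on $\alpha,T,m$, such that \eqref{gal} is uniquely solvable on every mesh with $\tau\le\tau_0$. For $f,\varphi\in L^2(L^2)$ we then have
\begin{equation}\label{cea}
\en{(\R_h-\R_\T)f}\le Q\E(f)\le Q\|f\|_2,\qquad|\langle(\R_h-\R_\T)f,\varphi\rangle|\le Q\E(f)\E^*(\varphi).
\end{equation}
\end{theorem}

\begin{proof}
On $[0,T]$ the weights $e^{\pm\sigma t}$ agree with functions in $C_c^\infty(\mathbb R)$, so multiplication by them is bounded in $\en\cdot$. Apply Parseval's identity and \eqref{sector} to the convolution with $e^{-\sigma t}k$, first with the pair $e^{-\sigma t}v$, $e^{\sigma t}w$ and then with the pair $e^{-\sigma t}v$, $e^{-\sigma t}v$. This gives
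\begin{equation}\label{coer}
|\B(v,w)|\le Q\en v\,\en w,\qquad\B(v,e^{-2\sigma t}v)\ge Q^{-1}\en v^2 .
\end{equation}
Taking $v=\R_hf$ shows that $\E(f)\le\en{\R_hf}\le Q\|f\|_2$.

If $\varphi_K$ denotes the time average of $\varphi$ over $K$, then
\[
\sum_K|K|^{-a}\int_K\|\varphi-\varphi_K\|^2dt\le\sum_K\int_K\int_K\frac{\|\varphi(t)-\varphi(t')\|^2}{|t-t'|^{1+a}}\,dt\,dt'\le Q|\varphi|_{a/2}^2 .
\]
Since $v-\Pi v$ has zero average on each $K$ and $\Pi$ commutes with $A_h$, duality yields
\begin{equation}\label{proj}
\en{v-\Pi v}^2\le Q\sum_K\inf_{\chi\in V_\T}\int_K\big\|(1+|K|^aA_h)^{1/2}(v-\chi)\big\|^2dt .
\end{equation}
For $w\in V_\T$, the inverse inequality for the polynomial $\I w|_K$ gives
\[
\sum_K|K|^2\int_K\|w\|^2dt\le Q\|\I w\|_2^2\le Q|e^{-\sigma t}w|_{-1}^2\le Q|w|_{-a/2}^2 .
\]

Let $v\in V_\T$. Apply \eqref{proj} to $e^{-2\sigma t}v$, choosing $\chi$ by freezing the weight on each $K$, and use the last inequality with $w=A_h^{1/2}v$. We obtain
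\[
\en{(1-\Pi)(e^{-2\sigma t}v)}\le Q\tau^{a/2}\en v .
\]
By \eqref{coer}, for small $\tau$ the function $\chi:=\Pi(e^{-2\sigma t}v)$ satisfies $\B(v,\chi)\ge Q^{-1}\en v^2$ and $\en\chi\le Q\en v$. This inf-sup condition and Galerkin orthogonality give unique solvability and the first estimate in \eqref{cea}.

Finally, $v:=(\R_h-\R_\T)f$ satisfies $\langle v,\varphi\rangle=\B(v,\R_h^*\varphi-\chi)$ for all $\chi\in V_\T$. This gives the second estimate.
\end{proof}

\subsection{Analysis of fully discrete scheme}
It remains to bound $\E(f)$. We begin with arbitrary meshes.

\begin{lemma}\label{lem:flat}
If $1\le j\le m$ and $f\in L^2(L^2)$, then $\E(\I^jf)\le Q\tau^j\|f\|_2$. If $f\in H^1(L^2)$, then $\E(f)\le Q\tau^{1/2}\|f\|_{H^1(L^2)}$.
\end{lemma}

\begin{proof}
Extend $f$ by zero and let $\hat v:=s^{-j}(1+\hat kA_h)^{-1}P_h\hat f$, so that $v=\R_h\I^jf$ on $(0,T)$. By \eqref{symb}, $\lambda^{1/2}|1+\lambda\hat k|^{-1}\le Q|s|^{a/2}$. Multiplying $e^{-\sigma t}v$ by a cut-off function equal to $e^{\sigma t}$ on $[0,T]$, we obtain an extension $w$ of $v|_{(0,T)}$ with
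\[
|w|_j+|A_h^{1/2}w|_{j-a/2}\le Q\|f\|_2 .
\]
Interpolation between $\mu=0$ and $\mu=m$ gives $\|\varphi-\Pi\varphi\|_2\le Q\tau^\mu|\varphi|_\mu$ for $X_h$-valued $\varphi$ and $0\le\mu\le m$. By \eqref{proj},
\[
\E(\I^jf)\le Q\|w-\Pi w\|_2+Q\tau^{a/2}\|A_h^{1/2}(w-\Pi w)\|_2\le Q\tau^j\|f\|_2 .
\]
For the second claim put $f_0:=(1-t/\tau)_+f(0)$. Apply the case $j=1$ to $f-f_0=\I\p_t(f-f_0)$, and use $\E(f_0)\le Q\|f_0\|_2$.
\end{proof}

Taking $\varphi$ in the range of $\I^*$ in \eqref{cea} and using the reflected lemma, we obtain
\begin{equation}\label{nitsche}
\|\I(\R_h-\R_\T)f\|_2\le Q\tau\,\E(f),\qquad\tau\le\tau_0 .
\end{equation}

For a mesh $\Pa$ and an integer $M\ge1$, let $\Pa^{[M]}$ be the mesh obtained by dividing each interval $(t_0,t_0+\ell)$ of $\Pa$ into $2M$ parts at the points
\begin{equation}\label{grade}
t_0+\frac\ell2\Big(\frac iM\Big)^{2m+1},\qquad t_0+\ell-\frac\ell2\Big(\frac iM\Big)^{2m+1},\qquad0\le i\le M .
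\end{equation}
The graded mesh $\G_n:=\{0,T\}^{[n]}$ has $2n$ intervals, of length at most $(2m+1)T/(2n)$. The point of the next lemma is that its constant does not depend on $\Pa$.

\begin{lemma}\label{lem:pp}
Assume $(\mathrm H_m)$ with $m\ge2$. Let $f$ be an $L^2$-valued polynomial of degree at most $m+1$ on each interval of a mesh $\Pa$. If $\T\supset\Pa^{[M]}$, then
\[
\E(f)+\E^*(f)\le QM^{-m}\|f\|_\infty .
\]
\end{lemma}

\begin{proof}
By symmetry and monotonicity it suffices to treat $\E$ with $\T=\Pa^{[M]}$ and $\|f\|_\infty=1$. Let $Y(t)$ be $P_h$ followed by the operator that multiplies each eigenvector of $A_h$ with eigenvalue $\lambda$ by $y_\lambda(t)$. Then $v:=\R_hf=\p_t(Y*f)$. On an interval $(t_0,t_0+\ell)$ of $\Pa$, with $r:=t-t_0$, Taylor's formula for $f$ gives
\[
v(t)=\int_0^{t_0}Y'(t-t')f(t')\,dt'+\sum_{i=0}^{m+1}(\I^iY)(r)\,f^{(i)}(t_0+).
\]
Let $1\le j\le m$. By \eqref{smooth} and $t-t'\ge r$, we have the operator bounds
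\[
\|(1+r^aA_h)Y^{(j+1)}(t-t')\|\le Q(t-t')^{-j-1},\qquad\|(1+r^aA_h)(\I^iY)^{(j)}(r)\|\le Qr^{i-j}.
\]
For $i>j$ the second one uses $\int_0^r(1+\lambda t^a)^{-1}dt\le Qr(1+\lambda r^a)^{-1}$. Markov's inequality gives $\|f^{(i)}(t_0+)\|\le Q\ell^{-i}\le Qr^{-i}$. Therefore
\begin{equation}\label{local}
\|(1+r^aA_h)^{1/2}v^{(j)}(t)\|\le Qr^{-j},\qquad1\le j\le m .
\end{equation}

We claim that each of the $2M$ subintervals $K$ contributes at most $Q\ell M^{-2m-1}$ to \eqref{proj}. On the first one, \eqref{local} gives $\|(1+|K|^aA_h)^{1/2}v'(t)\|\le Q|K|^{a/2}r^{-1-a/2}$, and so
\[
\big\|(1+|K|^aA_h)^{1/2}\big(v(t)-v(t_0+|K|)\big)\big\|^2\le Q(|K|/r)^a .
\]
The integral over $K$ is at most $Q|K|\le Q\ell M^{-2m-1}$.

Any other $K$ has a positive distance $r_K$ from $t_0$, and \eqref{grade} implies $|K|\le Qr_K$ and $|K|^{2m+1}\le Q\ell M^{-2m-1}r_K^{2m}$. By Taylor's formula and \eqref{local} with $j=m$, its contribution is at most $Q|K|^{2m+1}r_K^{-2m}$. This proves the claim. Summing over $K$ and over the intervals of $\Pa$ gives $\E(f)^2\le QTM^{-2m}$.
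\end{proof}

\begin{lemma}\label{lem:graded}
Assume $(\mathrm H_m)$ with $m\ge1$, and let $\T\supset\G_n$. For $1\le j\le m$ and $f\in H^j(L^2)$,
\[
\E(f)+\E^*(f)\le Qn^{-j}\|f\|_{H^j(L^2)}.
\]
\end{lemma}

\begin{proof}
It suffices to treat $\E$ with $\T=\G_n$. Write $f$ as its Taylor polynomial at $0$ plus $\I^jf^{(j)}$. Lemma \ref{lem:flat} bounds the remainder. If $m\ge2$, Lemma \ref{lem:pp} bounds the polynomial.

Let $m=1$, so that the polynomial is constant. By \eqref{proj} and expansion in eigenvectors of $A_h$, we must show that
\begin{equation}\label{sumK}
\sum_K(1+\lambda|K|^a)\int_K|y_\lambda-(y_\lambda)_K|^2dt\le Qn^{-2}
\end{equation}
uniformly in $\lambda$. The first interval contributes at most $Qn^{-3}$ by \eqref{rough}. Group the other intervals according to the dyadic interval $(r/2,r]$, $r=2^{-i}T$, that contains their right endpoint. The members of a group lie in $[r/16,r]$, and their largest length $\ell$ satisfies $\ell\le r$ and $\ell\le Qn^{-1}r^{2/3}$. We have
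\[
\int_K|y_\lambda-(y_\lambda)_K|^2dt\le\frac1{|K|}\int_0^{|K|}\int_K|\delta_\ep y_\lambda|^2dt\,d\ep ,
\]
and $(1+\lambda\ep^a)/\ep$ decreases in $\ep$. By \eqref{rough}, the group contributes at most
\[
\int_0^\ell\frac{1+\lambda\ep^a}\ep\int_{r/16}^r|\delta_\ep y_\lambda|^2dt\,d\ep\le Q\frac{\ell^2}r\le Qn^{-2}r^{1/3}.
\]
Summation over $r$ proves \eqref{sumK}.
\end{proof}

We can now treat the state equation with a given right-hand side, which is the setting of \cite[Theorem 5.5]{LLQ}. The adjoint equation follows by reflection.

\begin{theorem}\label{thm:forward}
Let $\tau\le\tau_0$ and $2\le p\le\infty$. Under $(\mathrm H_1)$,
\[
\|\So f-\I\R_\T f\|_p\le Q\big(\tau^{1+\frac1p}+h^2\big)\|f\|_{H^1(L^2)}.
\]
Under $(\mathrm H_m)$ with $m\ge1$, and for $\T=\G_n$,
\[
\|\So f-\I\R_\T f\|_p\le Q\big(N^{-m-\frac12-\frac1p}+h^2\big)\|f\|_{H^m(L^2)}.
\]
\end{theorem}

\begin{proof}
By \eqref{cea}, \eqref{nitsche} and \eqref{agmon}, $\|\I(\R_h-\R_\T)f\|_p\le Q\tau^{1/2+1/p}\E(f)$. Now apply Lemmas \ref{lem:space}, \ref{lem:flat} and \ref{lem:graded}.
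\end{proof}

\section{Approximation of optimal control}\label{S:opt}

\subsection{Discretization scheme}
Let $\tau\le\tau_0$ and $\So_\T:=\R_\T\I$. We minimize $J(\So_\T(q+C),C)$ over $C\in U_{ad}$. By Lemma \ref{lem:opt}, the unique solution is characterized by the following system for $U,W\in V_\T$:
\begin{subequations}\label{disc}
\begin{align}
\B(U,\chi)&=\langle\I(q+C),\chi\rangle&&\forall\chi\in V_\T,\\
\B(\chi,W)&=\langle U-u_d,\chi\rangle&&\forall\chi\in V_\T,\\
Z(t)&=\int_t^TW,\qquad\kappa C=\max\{0,\bar Z\}-Z .
\end{align}
\end{subequations}
One further solve gives the postprocessed state $\widetilde U:=\I\R_\T(q+C)$. Both $\widetilde U$ and $Z$ are continuous piecewise polynomials of degree at most $m$. We set
\[
\Err_p:=\|c-C\|_p+\|z-Z\|_p+\|u-\widetilde U\|_p .
\]
With $f_h:=q+c_h$, the temporal error is governed by
\[
\eta:=\E(f_h)+\E(\I f_h)+\E^*(u_h-u_d),\qquad\omega:=\sup_{\|\varphi\|_{H^1(L^2)}\le1}\E^*(\varphi),\qquad\eta_*:=\tau\eta+\omega\,\E(\I f_h).
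\]

\begin{lemma}\label{lem:coupled}
For $q,u_d\in L^2(L^2)$, $\tau\le\tau_0$ and $2\le p\le\infty$,
\[
\|c_h-C\|_p+\|z_h-Z\|_p+\|u_h-\widetilde U\|_p\le Q\,\eta_*^{\frac12+\frac1p}\,\eta^{\frac12-\frac1p}.
\]
\end{lemma}

\begin{proof}
By \eqref{cea}, the operators $\R_\T$ are uniformly bounded on $L^2(L^2)$, and $\eta_*\le Q\eta$. Put $v:=(\R_\T-\R_h)\I f_h$, so that $\|v\|_2\le Q\eta$. For $G_1=\So_h$ and $G_2=\So_\T$, the residual \eqref{res} is
\[
\varrho=\So_h^*v+\I^*(\R_\T^*-\R_h^*)(v+u_h-u_d).
\]
By the reflected version of \eqref{nitsche}, the second term has norm at most $Q\tau\eta$. For the first term, \eqref{cea} gives
\[
|\langle\So_h^*v,\varphi\rangle|=|\langle v,\So_h\varphi\rangle|\le Q\E(\I f_h)\,\omega\,\|\So_h\varphi\|_{H^1(L^2)}\le Q\eta_*\|\varphi\|_2 .
\]
Lemma \ref{lem:opt} thus yields $\|c_h-C\|_2+\|z_h-Z\|_2\le Q\eta_*$. Next,
\begin{align*}
U-u_h&=v+\So_\T(C-c_h),\\
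\p_t(z_h-Z)&=(\R_\T^*-\R_h^*)(u_h-u_d)+\R_\T^*(U-u_h),\\
u_h-\widetilde U&=\I(\R_h-\R_\T)f_h+\I\R_\T(c_h-C).
\end{align*}
By \eqref{cea} and \eqref{nitsche}, these identities give
\[
\|u_h-\widetilde U\|_2\le Q\eta_*,\qquad\|\p_t(z_h-Z)\|_2+\|\p_t(u_h-\widetilde U)\|_2\le Q\eta .
\]
Apply \eqref{agmon} to $z_h-Z$ and $u_h-\widetilde U$, and use $\kappa\|c_h(t)-C(t)\|\le\|z_h(t)-Z(t)\|$.
\end{proof}

\subsection{Error estimates for H\"older exponents}

\begin{theorem}\label{thm:low}
Assume $(\mathrm H_1)$ and \eqref{ritz}. Let $\T$ be any mesh with $\tau\le\tau_0$, and let $2\le p\le\infty$.
\begin{enumerate}
\item[(i)] If $q,u_d\in L^2(L^2)$, then $\Err_2\le Q(\tau+h^2)D_0$.
\item[(ii)] If $q,u_d\in H^1(L^2)$, then $\Err_p\le Q(\tau^{1+\frac1p}+h^2)D_1$.
\item[(iii)] If $q,u_d\in H^1(L^2)$, $m=1$ and $\T=\G_n$, then $\Err_p\le Q(N^{-\frac32-\frac1p}+h^2)D_1$.
\end{enumerate}
\end{theorem}

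\begin{proof}
By \eqref{reg} for the space-discrete triple, $f_h$ and $u_h-u_d$ are bounded by $QD_j$ in $H^j(L^2)$ for $j=0,1$. Lemma \ref{lem:flat} gives $\omega\le Q\tau^{1/2}$ and $\E(\I f_h)\le Q\tau D_0$.

In case (i), $\eta\le QD_0$ and hence $\eta_*\le Q\tau D_0$. In case (ii), Lemma \ref{lem:flat} gives $\eta\le Q\tau^{1/2}D_1$ and hence $\eta_*\le Q\tau^{3/2}D_1$. In case (iii), Lemma \ref{lem:graded} gives $\omega\le Q/N$ and $\eta\le QD_1/N$, so $\eta_*\le QD_1/N^2$. In each case the claim follows from Lemmas \ref{lem:coupled} and \ref{lem:space}.
\end{proof}

\subsection{Error estimates of arbitrary order}
Smooth data need not give a smooth control. The term $\max\{0,\bar z\}$ may have kinks, and their number and positions are unknown. We do not try to locate them. Instead, we refine around the breakpoints of the controls already computed.

Let $m\ge2$. Fix $h$ and an integer $n_0\ge(2m+1)T/(2\tau_0)$, and put
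\[
B:=8m+9,\qquad n_l:=n_0B^l,\qquad M_{l,L}:=\Big\lceil\frac{B^{L-l}}{8(m+1)(l+1)(l+2)}\Big\rceil\quad(0\le l<L).
\]
For $L=0,1,2,\dots$ carry out three steps.
\begin{enumerate}
\item Form the mesh
\begin{equation}\label{mesh}
\T_L:=\G_{n_L}\cup\bigcup_{l<L}\Pa_l^{[M_{l,L}]}.
\end{equation}
\item Solve \eqref{disc} on $\T_L$, and denote the results by $C_L$, $Z_L$ and $\widetilde U_L$.
\item Form $\Pa_L$ by adding to $\T_L$ the zeros of $\bar Z_L$ in those intervals on which this polynomial does not vanish identically.
\end{enumerate}

\begin{theorem}\label{thm:high}
Let $m\ge2$. Assume $(\mathrm H_m)$, \eqref{ritz} and $q,u_d\in H^m(L^2)$. The number $N_L$ of intervals of $\T_L$ satisfies
\begin{equation}\label{count}
2n_L\le N_L\le4n_L,\qquad\sum_{l\le L}N_l\le3N_L .
\end{equation}
For $2\le p\le\infty$, the solution on $\T_L$ satisfies
\[
\Err_p\le Q\big(N_L^{-m-\frac12-\frac1p}+h^2\big)D_m .
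\]
The constant may depend on $n_0$, but not on $L$, $h$ or the data.
\end{theorem}

\begin{proof}
The mesh $\Pa_l$ has at most $(m+1)N_l$ intervals. If $N_l\le4n_l$ for all $l<L$, then
\[
N_L\le2n_L+8(m+1)\sum_{l<L}M_{l,L}n_l\le2n_L+\sum_{l<L}\frac{n_L}{(l+1)(l+2)}+\frac{8(m+1)}{B-1}\,n_L\le4n_L .
\]
The lower bound follows from $\T_L\supset\G_{n_L}$, and a geometric sum completes \eqref{count}.

Let $\eta_l$ be the value of $\eta$ on $\T_l$. On this mesh $\tau+\omega\le Q/n_l$ by Lemma \ref{lem:graded}. So Lemma \ref{lem:coupled} gives
\begin{equation}\label{level}
\|c_h-C_l\|_p+\|z_h-Z_l\|_p+\|u_h-\widetilde U_l\|_p\le Qn_l^{-\frac12-\frac1p}\eta_l .
\end{equation}
In view of Lemma \ref{lem:space}, it remains to prove that $x_L:=n_L^m\eta_L\le QD_m$.

Put $C_{-1}=\widetilde U_{-1}=0$ and $\ep_l:=\|c_h-C_l\|_\infty+\|u_h-\widetilde U_l\|_\infty$. By \eqref{reg} and \eqref{level},
\begin{equation}\label{epsl}
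\ep_{-1}\le QD_0,\qquad n_l^m\ep_l\le QB^{-l/2}x_l\quad(l\ge0).
\end{equation}
We estimate $\eta_L$ by means of the decompositions
\begin{align*}
f_h&=q+(c_h-C_{L-1})+\sum_{l=0}^{L-1}(C_l-C_{l-1}),\\
u_h-u_d&=-u_d+(u_h-\widetilde U_{L-1})+\sum_{l=0}^{L-1}(\widetilde U_l-\widetilde U_{l-1}),
\end{align*}
and the integral of the first one. By Lemma \ref{lem:graded}, the terms $q$, $\I q$ and $u_d$ contribute at most $Qn_L^{-m}D_m$. By \eqref{cea}, the middle terms contribute at most $Q\ep_{L-1}$.

By construction $\Pa_{l-1}\subset\T_l\subset\Pa_l$ for $l\ge1$, and $\bar Z_l$ does not change sign inside any interval of $\Pa_l$. Hence $C_l-C_{l-1}$, its integral, and $\widetilde U_l-\widetilde U_{l-1}$ are piecewise polynomials of degree at most $m+1$ on $\Pa_l$. Their $L^\infty(L^2)$ norms are at most $Q(\ep_l+\ep_{l-1})$. By \eqref{mesh}, Lemma \ref{lem:pp} applies to them with $M=M_{l,L}$. Altogether,
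\[
\eta_L\le Q\Big(n_L^{-m}D_m+\ep_{L-1}+\sum_{l=0}^{L-1}M_{l,L}^{-m}(\ep_l+\ep_{l-1})\Big).
\]
Multiply by $n_L^m$, and use $n_L^mM_{l,L}^{-m}\le Q(l+2)^{2m}n_l^m$, $n_{l+1}=Bn_l$ and \eqref{epsl}. This gives
\[
x_L\le QD_m+Q\sum_{l=0}^{L-1}(l+3)^{2m}B^{-l/2}\,x_l .
\]
The coefficients are summable and do not depend on $L$. The discrete Gr\"onwall inequality yields $x_L\le QD_m$.
\end{proof}

\subsection{Optimality of the temporal orders}
The discrete control is a piecewise polynomial of degree at most $m$ with at most $(m+1)N$ pieces. Part (i) below therefore shows that the orders in Theorems \ref{thm:low}(iii) and \ref{thm:high} are optimal for $p=2$. Part (ii) shows that Theorem \ref{thm:low}(iii) is optimal for every $p$.

\begin{theorem}\label{thm:lower}
Assume $(\mathrm H_1)$, and fix integers $m\ge1$ and $\nu\ge0$. In the following, $Q$ may also depend on $\nu$.
\begin{enumerate}
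\item[(i)] For every $N$ there are data with $D_m\le1$ such that $\|c-v\|_2\ge Q^{-1}N^{-m-1}$ for all $L^2$-valued piecewise polynomials $v$ of degree at most $\nu$ with at most $N$ pieces.
\item[(ii)] For every mesh with $N$ intervals there are data with $D_m\le1$ such that $\|z-v\|_p\ge Q^{-1}N^{-m-\frac12-\frac1p}$ for $2\le p\le\infty$ and all piecewise polynomials $v$ of degree at most $\nu$ on this mesh.
\end{enumerate}
\end{theorem}

\begin{proof}
For $0\le\psi\in C_c^\infty(0,T)$, the functions $u=0$, $c=\psi\phi_1$ and $z=-\kappa c$ satisfy \eqref{kkt} with $G=\So$ for the data
\[
q=-c,\qquad u_d(t)=\p_tz(t)+\lambda_1\int_t^Tk(t'-t)\,\p_tz(t')\,dt'.
\]
Young's inequality gives $D_m\le Q\|\psi\|_{H^{m+1}(0,T)}$. Fix a nonzero function $0\le\psi_0\in C_c^\infty(0,1)$. Its distance in $L^2(0,1)$ from the polynomials of degree at most $\nu$ is positive, and its distance in $L^p(0,1)$ is no smaller.

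For (i), let $n=2N$ and $\psi(t):=n^{-m-1}\sum_{i=0}^{n-1}\psi_0(nt/T-i)$. Then $D_m\le Q$. At least $N$ of the $n$ cells contain no breakpoint of $v$. Each of these contributes at least $Q^{-1}n^{-2m-3}$ to $\|c-v\|_2^2$.

For (ii), take a mesh interval $(t_0,t_0+\ell)$ with $\ell\ge T/N$, and let $\psi(t):=\ell^{m+1/2}\psi_0((t-t_0)/\ell)$. Again $D_m\le Q$, and $\|z-v\|_p\ge Q^{-1}\ell^{m+1/2+1/p}$.

In both cases, dividing $\psi$ by a constant gives $D_m\le1$.
\end{proof}

\section{Concluding remarks}
Discretizing the integrated state equation by a Galerkin method gives an explicit discrete optimality system and an error bound that does not involve step ratios. For $H^1(L^2)$ data and small steps, this yields second order in $L^2(L^2)$ on a graded mesh under $(\mathrm H_1)$, whose H\"older order cannot be lowered for the state equation. Under $(\mathrm H_m)$ and for $H^m(L^2)$ data, the meshes \eqref{mesh} yield order $m+1$ in that norm.

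The analysis assumes that the integrals in \eqref{disc}, the solution of that system and the zeros of $\bar Z_L$ are computed exactly. We report no numerical experiments. We do not claim that the smoothness in $(\mathrm H_m)$ is minimal for $m\ge2$, or that the orders for $p>2$ are optimal among meshes that depend on the data.

\end{document}
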